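# The Multi-level Crossing Number of the Face Lattices of Cubes and Cross-polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimum number of crossings in a level drawing of the face lattice of the $n$-dimensional cube, and by duality of the cross-polytope, for every $n\ge3$. In such a drawing, the faces of each dimension lie on a horizontal line, and incidences between consecutive dimensions are drawn as straight segments.

Chimani, Hungerländer, Jünger and Mutzel used these graphs to test a semidefinite programming (SDP) approach to crossing minimization. For $n=4$ they showed that the optimum lies between 1192 and 1195. We prove that it is 1195.

In general, the lexicographic drawing misses the optimum by exactly $3^{n-3}$ crossings. The lower bound combines cycle inequalities with a rigidity argument in dimensions three and four. It needs no computer assistance.

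## 1 Introduction

In *multi-level crossing minimization* (MLCM), the vertices of a graph $G$ are assigned to horizontal levels, and every edge joins two consecutive levels. One has to order each level so that the straight-line drawing has as few crossings as possible. We denote the minimum by $z_*(G)$. The problem is a central step of the drawing framework of Sugiyama et al. [8].

Jünger et al. [5] gave an integer linear programming (ILP) formulation and valid inequalities for it. Healy and Kuusik [4] derived further constraints from cycles of their *vertex-exchange graph*. Buchheim et al. [1] applied semidefinite programming to two levels, and Chimani et al. [2] to any number of levels.

Among the hardest instances in [2] are face lattices of polytopes. The 3-cube and the octahedron were solved there, with 80 crossings. For the 4-cube, seven hours of SDP computation gave $1192\le z_*\le1195$, while the ILP reached a lower bound of 197 after 51 hours. We are not aware of a later result closing this gap.

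The closest theoretical work concerns the hypercube graph rather than the face lattice. Harper [3] proved that the lexicographic order is a minimum linear arrangement of it. Shahrokhi et al. [7] determined its two-level crossing number up to an asymptotic factor of 4.

**Contribution.** We solve the cube instances in all dimensions $n\ge3$. Let $G_n$ be the level graph of the face lattice of the $n$-cube, and let $f_{n,k}=\binom nk2^{n-k}$ be the number of $k$-faces. Put $L_1=0$ and

$$L_n=3L_{n-1}+\sum_{k=0}^{n-1}(2n+2k-1)\binom{f_{n-1,k}}{2}.\tag{1.1}$$

This is the number of crossings of the lexicographic drawing (see Section 3.3).

THEOREM 1.1. *For every $n\ge3$ we have $z_*(G_n)=L_n-3^{n-3}$. The same holds for the face lattice of the $n$-dimensional cross-polytope. In particular, $z_*(G_4)=1195$.*

We distribute the crossings over copies of smaller cube lattices, called cells. Only three-dimensional cells can do better than in the lexicographic drawing, and each by at most one crossing. There are $\binom n3 3^{n-3}$ such cells. We then show that their savings conflict, so that the net saving is at most $3^{n-3}$.

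In the following, a *face* is a word $x\in\{-,0,+\}^n$, and its level is its number of zeros. Two faces are adjacent in $G_n$ if one arises from the other by setting a nonzero entry to $0$. The *lexicographic drawing* sorts every level lexicographically, with $-<0<+$. A top or bottom level with a single vertex causes no crossings, so it does not matter whether the empty face and the whole polytope are included. The lattice of the cross-polytope is that of the cube turned upside down, so we treat only the cube.

## 2 Cut Formulation

A *pair* $(x,y)$ consists of two distinct faces on the same level, and its *reverse* is $(y,x)$. A drawing gives the pair the *value* $+$ if $x$ is left of $y$, and $-$ otherwise.

Two disjoint edges $xx'$ and $yy'$ between the same levels define a *link* between $(x,y)$ and $(x',y')$, and a mirror link between the reverses. The edges cross if and only if the link is *cut*, i.e., its ends have different values. When counting, we identify a link with its mirror link. This is the vertex-exchange graph of [4], written with ordered pairs.

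**2.1 Cells and link classes.** A *$q$-cell* is a set of faces obtained by fixing $n-q$ coordinates to values in $\{-,0,+\}$ and leaving the other $q$ *free*. It induces a copy of $G_q$. Within a cell we suppress the fixed coordinates.

A link *belongs* to the smallest cell containing its four faces, and this cell has $q\ge2$. The *excess* $\varepsilon(C)$ of a cell $C$ is the number of cut links belonging to it, minus the same number for the lexicographic drawing. Thus a drawing has

$$L_n+\sum_C\varepsilon(C)\tag{2.2}$$

crossings.

Fix a drawing and a $q$-cell $C$. In a pair $(x,y)$, each coordinate $i$ has one of five *types*:

| O | P | Q | Z | N |
|---|---|---|---|---|
| $x_i=-y_i\ne0$ | $x_i=0\ne y_i$ | $x_i\ne0=y_i$ | $x_i=y_i=0$ | $x_i=y_i\ne0$ |

Types P and Q occur equally often. Coordinates of type Z or N are *holes*. Every other coordinate has the *sign* $\operatorname{sgn}(y_i-x_i)$. Reversing a pair negates all signs and exchanges P with Q.

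When we follow a link upwards, either $x$ and $y$ change in the same coordinate, or $x$ causes one of O→P, Q→Z, N→P and $y$ causes one of O→Q, P→Z, N→Q. The link belongs to $C$ if and only if no unchanged coordinate is a hole. This gives the classes in Table 1. There, $t$ is the larger of the numbers of P's at the two ends, and

$$o=q-2t,\qquad m_t=\frac{2^{q-1}q!}{t!\,t!\,o!}.$$

Up to reversal, $m_t$ pairs with $t$ P's have no hole, and $o\,m_t$ have a single N as their only hole. Counting links from these ends gives the third column.

| class | change of types, upwards | number of links | weight |
|---|---|---|---|
| $a_t$ | OO→PQ | $t^2m_t$ | $0$ |
| $b_t$ | OP→PZ or OQ→QZ | $2ot\,m_t$ | $1/(2q)$ |
| $c_t$ | ON→PQ or ON→QP | $2t^2m_t$ | $1/(2q)$ |
| $d_t$ | PQ→ZZ or NN→PQ | $2t^2m_t$ | $1/q$ |
| $e_t$ | NP→PZ or NQ→QZ | $2ot\,m_t$ | $1/q$ |
| $g_t$ | O→Z | $o\,m_t$ | $1/(2q)$ |
| $h_t$ | N→Z | $o\,m_t$ | $0$ |

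Table 1: The links belonging to a $q$-cell. For $q=2$ the class $d_1$ is absent.

Let $\Gamma$ be the group generated by the permutations and reflections of the free coordinates. Each class is one $\Gamma$-orbit, except that $d_t$ consists of two orbits of equal size. We call them $d_t^Z$ and $d_t^N$, according to the type of the holes.

The weight of a link is $1/(2q)$ times the number of coordinates that are a hole at exactly one of its ends. It equals the fraction of its orbit that is cut in the lexicographic drawing. Indeed, in that drawing the value of a pair is the sign of its first non-hole. A random $\Gamma$-image of the link can therefore be cut only if its first coordinate is a hole at exactly one end, and it is then cut with probability $1/2$.

For the given drawing, we write $\#a_t$ for the number of cut links in class $a_t$. In formulas, $a_t$ itself denotes *the fraction of the class that is cut, minus the weight*. We do the same for the other classes. Then $\varepsilon(C)=\sum_{0\le t\le q/2}T_t$, where

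$$T_t=m_t\big[t^2(a_t+2c_t+2d_t)+o\,(2t\,b_t+2t\,e_t+g_t+h_t)\big].\tag{2.3}$$

**2.2 Valid inequalities.** We use two kinds of walks. The first kind gives the odd cycles of [4]. The second uses transitivity, and is related to the cycle inequalities of [5]. Averaging over a symmetric family of paths is in the spirit of Leighton's embedding method [6].

LEMMA 2.1. *Consider a walk along links belonging to $C$. Suppose that either*

1. *it joins a pair to its reverse and has weight 1, or*
2. *it is closed, has weight 2, and visits pairs $(x^1,x^2),(x^2,x^3),\dots,(x^k,x^1)$ in some order.*

*Then the class symbols of its links have a nonnegative sum. In case 2, if this sum is zero, then every $\Gamma$-image of the walk changes value exactly twice.*

*Proof.* In case 1, every image changes value at least once. In case 2, the listed pairs cannot all have the same value, so every image changes value at least twice. The sum of the symbols is the average number of changes minus the weight. ∎

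We abbreviate $w_t=a_t+d_t$. The walks that prove the following proposition are given in the appendix.

PROPOSITION 2.1. *In every $q$-cell with $q\ge2$, the nonempty classes satisfy*

$$a_t,\ b_t,\ c_t,\ h_t,\ g_0\ \ge\ 0.\tag{2.4}$$

*Now let $q\ge3$ and $0\le t\le q/2$, and omit terms with coefficient zero. Then*

$$t\,d_t+o\,g_t\ge0,\tag{2.5}$$

*also with $d_t^N$ in place of $d_t$. Moreover,*

$$\begin{aligned}2t\,d_t+2g_t+(o-1)w_{t+1}&\ge0&&(o\text{ odd}),\\ 2t\,d_t+o\,w_{t+1}&\ge0&&(o\text{ even}),\end{aligned}\tag{2.6}$$

$$\begin{aligned}b_1+2e_1+g_1+(o-1)w_2&\ge0&&(t=1,\ o\text{ odd}),\\ 2c_2+2e_1+2g_1+(o-2)w_2&\ge0&&(t=1,\ o\text{ even}),\end{aligned}\tag{2.7}$$

$$\begin{aligned}2b_t+2t\,e_t+(o-1)w_{t+1}&\ge0&&(t\ge2,\ o\text{ odd}),\\ 2b_t+2t\,e_t+2g_t+(o-2)w_{t+1}&\ge0&&(t\ge2,\ o\ge2\text{ even}),\end{aligned}\tag{2.8}$$

$$\begin{aligned}2t\,e_t+h_t&\ge0&&(t\ge1,\ o=1),\\ t\,e_t+h_t+o\,c_{t+1}&\ge0&&(t\ge1,\ o\ge2),\end{aligned}\tag{2.9}$$

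$$a_t+o\,b_t+t\,d_t\ge0\qquad(t\ge2,\ o\ge1),\tag{2.10}$$

$$(o+2)b_2+d_2\ge0\qquad(t=2,\ o\ge1),\tag{2.11}$$

$$b_1+2c_2+2e_1+g_1+h_1\ge0\qquad(q=4).\tag{2.12}$$

## 3 The Crossing Number

We first bound the excess of single cells in an arbitrary drawing. We then combine these bounds and construct a drawing that attains the result.

**3.1 Lower bound: single cells.** The three propositions of this subsection are proved in the appendix. The first is a nonnegative combination of the inequalities above.

PROPOSITION 3.1. *Every $q$-cell with $q=2$ or $q\ge5$ has nonnegative excess.*

For the other two dimensions we need more than averages. The *profile* of a $q$-cell is the function that maps $\sigma\in\{-,+\}^q$ to the value of the pair $(-\sigma,\sigma)$. It is an odd function. It is *dictated by* the coordinate $l$ if it equals $\sigma_l$ or $-\sigma_l$. We call a 3-cell *special* if its excess is negative.

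PROPOSITION 3.2. *Let $K$ be a 3-cell.*

1. *If $K$ is special, then $\varepsilon(K)=-1$, and after reflecting suitable coordinates its profile is the majority function. In these coordinates, consider a pair with types O, P, Q. If the sign of the O is shared by the P or the Q, then this sign is the value of the pair.*
2. *If $\varepsilon(K)=0$ and the profile of $K$ is dictated by $l$, then so is the profile of every 2-cell in $K$ in which $l$ is free.*

A 4-cell $U$ contains twelve 3-cells, its *subcells*, and each of its faces lies in four of them. We call $U$ *plain* if some coordinate $l$ dictates its profile and also the profiles of all nine subcells in which $l$ is free. For a face $p\in U$, let $k(p,U)$ be the number of special subcells containing $p$. Put

$$\rho(k)=\max\{k/2,\ k-1\}.$$

PROPOSITION 3.3. *Every 4-cell $U$ has nonnegative excess. If $U$ is not plain, then*

$$27\,\varepsilon(U)\ \ge\ \sum_{p\in U}\rho\big(k(p,U)\big).\tag{3.13}$$

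**3.2 Lower bound: combining the cells.**

THEOREM 3.1. *Every drawing of $G_n$, $n\ge3$, satisfies $\sum_C\varepsilon(C)\ge-3^{n-3}$.*

*Proof.* For a face $p$ define

$$\Phi(p)=\sum_{\text{3-cells }K\ni p}\varepsilon(K)\ +\sum_{\text{non-plain 4-cells }U\ni p}\rho\big(k(p,U)\big).$$

A 3-cell has 27 faces, so Propositions 3.1 and 3.3 give $27\sum_C\varepsilon(C)\ge\sum_p\Phi(p)$. It suffices to show $\Phi(p)\ge-1$ for each of the $3^n$ faces.

Fix $p$, and identify each cell containing $p$ with its set of free coordinates. We use the following observation.

(∗) *If $S$ is a special triple and $S\cup\{l\}$ is plain, then the dictating coordinate is $l$.*

This holds because the profile of $S$ is not dictated. In particular, a plain 4-set contains at most one special triple.

*Groups.* A special triple contained in no non-plain 4-set forms a *group* by itself, and its *span* is the triple. For a non-plain 4-set $U$, consider the special triples for which $U$ is the only non-plain 4-set containing them. If there are any, they form a group with span $U$.

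Members of different groups share at most one coordinate. Otherwise their union would be a 4-set, non-plain by (∗), and both would lie in its group.

Suppose a non-plain $U$ contains $k$ special triples, $k'$ of them in its group. From the amount $\rho(k)$ we pay $1/2$ to each of the other $k-k'$ triples. The remainder is nonnegative and at least $k'-1$, and we pay it to the group. Every special triple outside all groups receives at least two payments. Hence

$$\Phi(p)\ \ge\ \#\{\text{triples of positive excess}\}-\#\{\text{groups}\}.\tag{3.14}$$

*Comparing groups.* An odd function of two variables is dictated by exactly one of them. Write $i\to j$ if $i$ dictates the profile of $\{i,j\}$. In each group choose a member $S$, and let $U$ be the span. Call the group *low* if $l\to i$ for all $l\notin U$ and $i\in S$.

At most one group is low. Indeed, let $(S,U)$ and $(S',U')$ come from two groups. Since $|S\cap S'|\le1$, there are $l\in S'\setminus U$ and $i\in S\setminus U'$. If both groups were low, we would have $l\to i$ and $i\to l$.

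Now consider a group that is not low. Choose $l\notin U$ and $i\in S$ with $i\to l$, and any $j\in S\setminus\{i\}$. The set $S\cup\{l\}$ is plain, so by (∗) the profile of $\{l,i,j\}$ is dictated by $l$. By Proposition 3.2, the excess of this triple is neither negative nor zero.

The profile of this triple determines $l$, and hence the two coordinates $i,j\in S$. Different groups therefore yield different triples of positive excess. By (3.14), $\Phi(p)\ge-1$. ∎

**3.3 Upper bound construction.** Take any drawing of $G_{n-1}$, with $z$ crossings. Order each level of $G_n$ by the first coordinate, and break ties by the given drawing. The three copies of $G_{n-1}$ contribute $3z$ crossings.

The remaining edges join $(\pm,x)$ to $(0,x)$. Let $x$ be on level $k$ of $G_{n-1}$. The edge from $(-,x)$ to $(0,x)$ crosses exactly the following edges:

- the $n-1-k$ upward edges at $(-,y)$ within its copy, for every $y$ right of $x$;
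- the $2k$ downward edges at $(0,y)$ within its copy, for every $y$ left of $x$;
- the edge from $(+,y)$ to $(0,y)$, for every $y$ left of $x$.

The edges from $(+,x)$ behave symmetrically. Any two faces on level $k$ thus account for $2(n-1-k)+4k+1=2n+2k-1$ crossings. The number of additional crossings is therefore the sum in (1.1), whichever drawing we started from. In particular, the lexicographic drawing has $L_n$ crossings.

We have $L_3=81$. Order instead each level of $G_3$ by $6x_1+4x_2+3x_3$. Going through the twelve faces of level 1 from left to right, the positions of their two neighbors are

| | positions |
|---|---|
| on level 0 | 12 13 14 25 35 26 37 46 47 58 68 78 |
| on level 2 | 12 13 23 14 15 24 35 26 36 45 46 56 |

The crossings are the inversions of these two strings of digits. There are $35+45=80$ of them, the value found in [2]. Starting the recursion from this drawing gives $L_n-3^{n-3}$ crossings. Together with (2.2) and Theorem 3.1, this proves Theorem 1.1. ∎

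## 4 Comparison with Computational Results

Table 2 lists the first values. Here $\zeta$ is the order of the matrix variable in the SDP of [2]. All instances solved to optimality there have $\zeta<1500$.

| $n$ | $\zeta$ | bounds in [2] | lexicographic | optimum |
|---|---|---|---|---|
| 3 | 110 | 80 | 81 | 80 |
| 4 | 921 | 1192/1195 | 1198 | **1195** |
| 5 | 7642 | none | 14138 | **14129** |
| 6 | 63589 | none | 150465 | **150438** |

Table 2: Crossings in level drawings of the face lattice of the $n$-cube.

The drawing of *Cube4* found by the rounding heuristic of [2] is thus optimal. The reported gap was entirely due to the lower bound.

## 5 Conclusions

We determined the multi-level crossing number of the face lattices of all cubes and cross-polytopes of dimension at least three. This provides arbitrarily large instances with known optimum, on which heuristics and relaxations can be evaluated.

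Our treatment of 3-cells and 4-cells uses integrality, so it does not determine the value of the SDP relaxation on these graphs. Nor does it settle the other polytope instances left open in [2]: the dodecahedron, its dual, and the soccer ball.

## A Appendix: Proofs

### A.1 Proof of Proposition 2.1

The classes $a_t$ and $h_t$ have weight zero, so $a_t,h_t\ge0$.

**Closed walks.** Let $v_0=(-,\dots,-)$, and obtain $v_k$ from $v_{k-1}$ by negating coordinate $k$, taken modulo $q$. Then $v_{k+q}=-v_k$. Let $[k,l]$ be the smallest face of the cube containing $v_k,\dots,v_l$. For $1\le t\le q/2$, the $2q$ pairs

$$\pi_k=\big([k,k+t],\ -[k-t,k]\big),\qquad k\in\mathbb Z_{2q},$$

have $t$ P's and no hole. The second face of $\pi_k$ is the first face of $\pi_{k+q-t}$. Hence these pairs contain a cyclic sequence as in case 2 of Lemma 2.1.

We can go from $\pi_k$ to $\pi_{k+1}$ by two $c_t$-links, through $([k+1,k+t],-[k-t+1,k])$. If $o\ge1$, we can also use two $b_t$-links, through $([k,k+t+1],-[k-t,k+1])$. Both closed walks have weight 2, so $c_t\ge0$ and $b_t\ge0$.

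For $q=4$ consider the following closed walk. Each row gives the class of the link to the next row, cyclically.

| | $x$ | $y$ | link |
|---|---|---|---|
| 1 | `0+++` | `+0-+` | $c_2$ |
| 2 | `0+0+` | `+0-0` | $c_2$ |
| 3 | `0+-+` | `+0--` | $e_1$ |
| 4 | `00-+` | `+00-` | $e_1$ |
| 5 | `+0-+` | `++0-` | $h_1$ |
| 6 | `00-+` | `0+0-` | $b_1$ |
| 7 | `+0-+` | `0++-` | $g_1$ |
| 8 | `+0-0` | `0++0` | $g_1$ |
| 9 | `+0--` | `0+++` | $b_1$ |
| 10 | `+00-` | `00++` | $h_1$ |
| 11 | `++0-` | `0+++` | $e_1$ |
| 12 | `0+0-` | `00++` | $e_1$ |
| 13 | `0++-` | `+0++` | $c_2$ |
| 14 | `0++0` | `+00+` | $c_2$ |

Table 3: The closed walk for (2.12).

Its weight is 2, and rows 1, 5 and 11 form a cyclic sequence. This proves (2.12).

**Walks to the reverse pair.** All remaining inequalities come from case 1 of Lemma 2.1. We describe the walks by their types, with the rule that a coordinate changes sign when it passes through a hole. This is automatic for P→N→Q and Q→N→P. It can be arranged whenever the passage contains a Z, since a Z can be left with either sign. No other passages occur.

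A coordinate is *turned* if it ends with the type and sign it has in the reverse of the starting pair. In each complete walk below, every coordinate enters a hole once and leaves a hole once, so the weight is 1.

The following blocks start from a pair with $t$ P's and no hole. They turn the displayed coordinates and leave the others unchanged.

| block | successive types | links |
|---|---|---|
| B1 | O, Z, O | $2g_t$ |
| B2 | PQ, ZZ (or NN), QP | $2d_t$ |
| B3 | OO, PQ, ZZ (or NN), QP, OO | $2w_{t+1}$ |
| B4 | OPQ, PZQ, PQN, ZQP, OQP | $b_t+2e_t+g_t$ |
| B5 | OOPQ, ZOPQ, PONQ, PPQQ, OPQN, OZQP, OOQP | $2g_t+2e_t+2c_{t+1}$ |
| B6 | OPQQP, PZQQP, PQNQP, ZQPQP, QQPNP, QQPPZ, OQPPQ | $2b_t+4e_t$ |

Any walk may use ZZ throughout or NN throughout. Averaging the two versions gives the inequality for $d_t$.

After the first link of B6 we may insert the steps ZQP, QNP, QPZ. They turn the current hole and a further Q, and hand the hole to a further P. With $t-2$ insertions, B6 turns one O and all P's and Q's, using $2b_t+2t\,e_t$.

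We now combine the blocks.

- Copies of B1 and B2 give (2.5). Copies of B1 alone give $g_0\ge0$, also for $q=2$.
- Copies of B2 and B3, with one B1 if $o$ is odd, give (2.6).
- B4 or B5, followed by copies of B3, gives (2.7).
- The extended B6 and copies of B3, with one B1 if $o$ is even, give (2.8).

*Inequality (2.9).* A *shift* consists of the two $e_t$-links NQP, QZP, QPN.

For $o=1$, start from a pair with one N, at coordinate $u$, and $t$ P's. Perform $t$ shifts, through all P's and Q's. Now $u$ is a Q, and the last P has become an N. An $e_t$-link NQ→QZ turns this last coordinate and makes $u$ a Z. An $h_t$-link restores $u$. Thus $(2t+1)e_t+h_t\ge0$. Since $h_t\ge0$, the claim follows.

For $o\ge2$, start from a pair with $t+1$ P's and no hole. Let $u_1$ be a P, let $u_o$ be a Q, and let $u_2,\dots,u_{o-1}$ be the O's. Indices are taken modulo $o$. Step $r=1,\dots,o$ consists of two $c_{t+1}$-links. The first changes $(u_{r-1},u_r)$ from QP to ON, and the second changes $(u_r,u_{r+1})$ from NO to QP. We make two modifications.

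- In the middle of step 1 we insert $t$ shifts through the other P's and Q's. The last of these coordinates takes the place of $u_1$ in the second link.
- In the middle of step $o$ we insert N, Z, N at $u_o$. The second link then changes $(u_o,u_1)$ from NO to PQ.

This turns all coordinates, using $2o\,c_{t+1}+2t\,e_t+2h_t$.

*Inequality (2.10).* A *relay* on an ordered triple of coordinates consists of the two $b_t$-links POX, ZPX, XPO, where X is P or Q.

Start from a pair with $t-1$ P's and no hole. Let $u_0,\dots,u_{o+1}$ be its O's, let $j$ be a P, and let $k$ be a Q.

1. An $a_t$-link makes $(u_0,u_1)$ a PQ, and B2 changes it to QP.
2. Perform the relay $(j,u_2,u_0)$, and then the relays $(u_r,u_{r+1},u_{r-1})$ for $r=2,\dots,o$.
3. Apply B2 to $(u_{o+1},k)$ and to the $t-2$ untouched couples PQ.
4. An $a_t$-link changes $(u_o,u_{o+1})$ from PQ to OO.

This turns all coordinates, using $2a_t+2o\,b_t+2t\,d_t$.

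*Inequality (2.11).* Start from a pair with two P's and no hole. Let $u_0$ and $u_{o+2}$ be the P's, let $u_1,\dots,u_o$ be the O's, and let $u_{o+1}$ be a Q. Perform the relays $(u_0,u_1,u_{o+1})$ and $(u_1,u_2,u_{o+2})$, and then $(u_r,u_{r+1},u_{r-1})$ for $r=2,\dots,o+1$. This turns $u_0,\dots,u_{o+1}$ and restores $u_{o+2}$. Finally, B2 turns $u_{o+2}$ and the other Q. The walk uses $2(o+2)b_2+2d_2$. ∎

### A.2 Proof of Proposition 3.1

For $q=2$, only $g_0,h_0,a_1,c_1$ occur, and they are nonnegative by (2.4).

Let $q\ge5$. Put $\mu_2=(q-2)/(2q-6)$, and $\mu_t=1/2$ for $t\ge3$. Define

$$R_t=t^2m_t\,(\mu_tw_t+2c_t)\quad\text{for }2\le t\le q/2,$$

and $R_t=0$ for $t>q/2$. We show that

$$T_0+T_1+R_2\ge0\qquad\text{and}\qquad T_t-R_t+R_{t+1}\ge0\quad(2\le t\le q/2).$$

These inequalities add up to $\varepsilon(C)\ge0$. We use the identity $(t+1)^2m_{t+1}=o(o-1)m_t$. Leftover nonnegative multiples of the terms in (2.4) can be ignored.

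**The first inequality.** With $o=q-2\ge3$, the quantity $(T_0+T_1+R_2)/m_1$ equals

$$\frac{g_0+h_0}{o+1}+a_1+2c_1+2d_1+o(2b_1+2e_1+g_1+h_1)+\frac{o^2}2w_2+2o(o-1)c_2.$$

If $o$ is even, take $(2.6)+\frac o2\,(2.7)+o\,(2.9)$ for $t=1$. This matches the coefficients of $d_1,e_1,g_1,h_1,w_2$. It uses $c_2$ with coefficient $o^2+o\le2o(o-1)$.

If $o$ is odd, (2.6) for $t=0$ gives $g_0/(o+1)+(a_1+d_1)/2\ge0$. Add to it, for $t=1$,

$$\frac{o-3}{2(o-1)}\,(2.5)+\frac{o}{2(o-1)}\,(2.6)+\frac o2\,(2.7)+o\,(2.9).$$

The left-hand side of this combination is

$$\tfrac32d_1+\tfrac o2b_1+o(2e_1+g_1+h_1)+\tfrac{o^2}2w_2+o^2c_2.$$

Again only nonnegative terms are left over.

**The second inequality.** With $o=q-2t$, the quantity $(T_t-R_t+R_{t+1})/m_t$ equals

$$t^2(1-\mu_t)a_t+t^2(2-\mu_t)d_t+o(2t\,b_t+2t\,e_t+g_t+h_t)+\tbinom o2w_{t+1}+2o(o-1)c_{t+1}.$$

If $o=0$, then $d_t\ge0$ by (2.5), and we are done.

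If $o\ge2$, take $\frac o2\,(2.8)+o\,(2.9)$. Add (2.5) if $o$ is odd, and $\frac12\,(2.6)$ if $o$ is even. In both cases we get

$$t\,d_t+o(b_t+2t\,e_t+g_t+h_t)+\tbinom o2w_{t+1}+o^2c_{t+1}\ge0,$$

and $o^2\le2o(o-1)$. If $o=1$, then (2.5) and (2.9) give $t\,d_t+2t\,e_t+g_t+h_t\ge0$.

It remains to show that

$$t^2(1-\mu_t)a_t+\big(t^2(2-\mu_t)-t\big)d_t+\beta\,b_t\ge0,$$

where $\beta=o(2t-1)$ for $o\ge2$, and $\beta=2t$ for $o=1$.

For $t\ge3$, use $\frac{3t-2}2\,(2.10)$. It matches the coefficient of $d_t$, and we have $\frac{3t-2}2\le\frac{t^2}2$ and $o\,\frac{3t-2}2\le\beta$.

For $t=2$, the coefficients of $a_2$ and $d_2$ are $\frac{2o}{o+1}$ and $\frac{4o+2}{o+1}$. Both are matched by $\frac{2o}{o+1}\,(2.10)+\frac2{o+1}\,(2.11)$. This uses $b_2$ with coefficient $2o+\frac4{o+1}$. That coefficient equals $\beta=4$ for $o=1$, and is at most $\beta=3o$ for $o\ge2$. ∎

### A.3 Proof of Proposition 3.2

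Here $m_0=4$ and $m_1=24$. Since $2d_1=d_1^Z+d_1^N$, we can write (2.3) as

$$\varepsilon(K)=12(g_0+h_0)+24(a_1+d_1^Z)+24\big[2b_1+2c_1+(d_1^N+g_1)+(2e_1+h_1)\big].$$

The bracket is nonnegative by (2.4), (2.5) and (2.9). Therefore

$$\varepsilon(K)\ \ge\ \#g_0+\#h_0+\#a_1+\#d_1^Z-10.\tag{A.15}$$

Reflect coordinates so that every pair with one O and two Z's has the sign of its O as its value. Let $\varphi$ be the profile.

A pair with types O, P, Q, with signs $\sigma$ and the O at $i$, has an $a_1$-link to a pair of value $\varphi(\sigma)$. It also has a $d_1^Z$-link to a pair of value $\sigma_i$. These two-link paths have no links in common. There are two of them for each $(\sigma,i)$, and mirror links are identified. Hence

$$\#a_1+\#d_1^Z\ \ge\ \#\{(\sigma,i):\varphi(\sigma)\ne\sigma_i\}.\tag{A.16}$$

The right-hand side is 6 for the majority function, and at least 8 for every other odd function.

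From $g_0\ge0$ we get $\#g_0\ge2$. So $\varepsilon(K)\ge0$ unless $\varphi$ is the majority function.

If $\sigma$ and $\sigma'$ differ only at $i$, then $(-\sigma,\sigma)$ and $(-\sigma',\sigma')$ have $g_0$-links to the same pair, with a Z at $i$. The majority function changes along six edges of $\{-,+\}^3$, so it forces $\#g_0\ge3$. This gives $\varepsilon(K)\ge-1$.

If $\varepsilon(K)=-1$, then (A.16) holds with equality. No link is then cut on a two-link path whose ends have the same value. This proves part 1.

In part 2, (A.15) and (A.16) give $\#g_0+\#h_0\le2$. Two cut $g_0$-links with the Z at $l$ are forced. All other $g_0$-links and all $h_0$-links are therefore uncut. These links carry the profile of $K$ to every 2-cell in $K$ in which $l$ is free. ∎

### A.4 Proof of Proposition 3.3

Here $(m_0,m_1,m_2)=(8,96,48)$. We regroup (2.3) as

$$\varepsilon(U)=X+96c_1+192\big[b_1+d_2+(d_1+w_2)+(b_1+2c_2+2e_1+g_1+h_1)\big],\tag{A.17}$$

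where

$$X=32(g_0+h_0+3a_1+3c_1)=\#g_0+\#h_0+\#a_1+\tfrac12\#c_1-16.$$

The term $c_1$ and the four terms in the bracket are nonnegative by (2.4), (2.5), (2.6) and (2.12). Thus $\varepsilon(U)\ge X$.

Let $F$ be the profile of $U$. Let $\varphi_{i,v}$ be the profile of the subcell $x_i=v$, viewed as a function on $\{-,+\}^4$ that ignores $\sigma_i$. Put

$$\Delta_{i,v}=\tfrac12\,\#\{\sigma:F(\sigma)\ne\varphi_{i,v}(\sigma)\}.$$

Then $\#g_0=\sum_i\Delta_{i,0}$.

Consider the pair with signs $\sigma$, a P at $i$, a Q at $j$, and two O's. Its $a_1$-link leads to the value $F(\sigma)$. Its two $c_1$-links lead to the values $\varphi_{i,\sigma_i}(\sigma)$ and $\varphi_{j,-\sigma_j}(\sigma)$. For fixed $\sigma$, each $\varphi_{i,v}$ with $v\ne0$ arises for three choices of the positions of P and Q. The triangle inequality now gives

$$X\ \ge\ \sum_{i=1}^4\Big(\Delta_{i,0}+\tfrac32\Delta_{i,-}+\tfrac32\Delta_{i,+}\Big)+\#h_0-16.\tag{A.18}$$

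Let $s$ be the number of special subcells.

**Case 1: $F$ is dictated by some $l$.** Then $\Delta_{l,v}=4$ for all $v$, so the terms with $i=l$ contribute 16. Hence $X\ge0$.

Suppose $U$ is not plain. Then $r\ge1$ of the other nine subcells have $\varphi_{i,v}\ne F$. Each of these has $\Delta_{i,v}\ge2$, so $X\ge2r$. If $r=1$, then even $X\ge3$, because either $v\ne0$ or an $h_0$-link is cut.

Special subcells are not dictated, so $s\le r+3$. For every $r\ge1$ we obtain $X\ge3s/4$. Since $\rho(k)\le3k/4$ for $k\le4$, and $\sum_pk(p,U)=27s$, inequality (3.13) follows.

**Case 2: $F$ is not dictated.** We first show that $F$ changes along at least 12 edges of $\{-,+\}^4$.

Let $A\subseteq\{-,+\}^3$ be a smaller one of the two preimages of $F(\cdot,+)$, so $|A|\le4$. If $A$ were empty or a square, $F$ would be dictated. So $A$ induces a nonempty forest, and at least $3|A|-2(|A|-1)=|A|+2$ edges leave it. By oddness, there are as many changes in the half $\sigma_4=-$. In direction 4, $F$ changes at $\tau$ if and only if $F(\tau,+)=F(-\tau,+)$. This holds for at least $8-2|A|$ points $\tau$. The total is at least 12.

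Each change in direction $i$ contributes $1/2$ to each of the three $\Delta_{i,v}$. So (A.18) gives

$$\varepsilon(U)\ \ge\ X\ \ge\ 8+\#h_0.$$

If $s\le11$, then at least 27 faces have $k(p,U)\le3$. The right-hand side of (3.13) is then at most $27\cdot2+54\cdot3=27\cdot8$, and we are done.

If $s=12$, that side equals $27\cdot9$. Since the excess is an integer, it remains to exclude $\varepsilon(U)=8$.

**The equality case.** Suppose $s=12$ and $\varepsilon(U)=8$. Then $\#h_0=0$. By (A.17), we also have $b_1=c_1=0$, and (2.12) holds with equality.

As $\#h_0=0$, the function $\varphi_i:=\varphi_{i,v}$ does not depend on $v$. Each $\varphi_i$ is a majority function up to reflections. For $i\ne j$, the functions $\varphi_i$ and $\varphi_j$ differ on a quarter of all points if they reflect their two common variables in the same way. Otherwise they differ on at least half.

Up to reversal there are 96 pairs with one P and no hole. Each has a cut $c_1$-link if $\varphi_i(\sigma)\ne\varphi_j(\sigma)$, where $i$ and $j$ are the positions of its P and Q. Since $c_1=0$ means $\#c_1=24$, all reflections agree. We may therefore assume that part 1 of Proposition 3.2 holds in all twelve subcells without reflection.

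For a permutation $(i,j,k,l)$ of the coordinates, let $\langle i,j,k,l\rangle$ be the pair with a Z at $i$, an O of sign $+$ at $j$, a P of sign $-$ at $k$, and a Q of sign $-$ at $l$. We derive a contradiction in three steps.

*Step 1: the value of $\langle i,j,k,l\rangle$ depends only on $j$.* By Lemma 2.1, every image of the walk in Table 3 changes value exactly twice. By Proposition 3.2, row 3 has value $-$ and row 8 has value $+$. So if row 6 has value $-$, then so does row 4.

Rows 6 and 4 are the reverses of $\langle1,4,3,2\rangle$ and $\langle2,4,3,1\rangle$. Permuting coordinates, we see that if $\langle i,j,k,l\rangle$ has value $+$, then so does $\langle l,j,k,i\rangle$.

The map $(x,y)\mapsto(-y,-x)$ preserves signs and exchanges P with Q. It sends the walk to the mirror of one of its images. Hence the same implication holds for $\langle k,j,i,l\rangle$. The two transpositions generate all permutations of $i,k,l$, which proves the claim. We call $j$ *positive* if the common value is $+$.

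*Step 2: at least two coordinates are positive.* On the coordinates $(j,k,l)$, the pair $\langle i,j,k,l\rangle$ reads $((-,0,+),(+,-,0))$. Thus

$$\langle i,j,k,l\rangle,\quad\langle i,k,l,j\rangle,\quad\langle i,l,j,k\rangle$$

have the form $(x,y),(y,z),(z,x)$, and one of them has value $+$. For every $i$, some coordinate other than $i$ is therefore positive. We may assume that 1 and 4 are positive.

*Step 3: a closed walk changes value too often.* Take the closed $b_1$-walk of Section A.1, and reflect coordinates 2 and 3. Its first four pairs with a hole are, with signs as superscripts,

$$\mathrm{Z\,P^-O^-Q^+},\qquad \mathrm{Q^-Z\,P^-O^+},\qquad \mathrm{O^-Q^+Z\,P^+},\qquad \mathrm{P^-O^+Q^+Z}.$$

By Proposition 3.2, the first has value $-$ and the last has value $+$. The second is $\langle2,4,3,1\rangle$ and has value $+$. The third is the reverse of $\langle3,1,2,4\rangle$ and has value $-$.

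This closed walk changes value at least four times. By Lemma 2.1, this contradicts $b_1=0$. ∎
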